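# The Price of Localization: Forward Passes versus Collective Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized randomized smoothing protects a multi-output classifier by smoothing different outputs with different noise distributions. Each distribution needs its own forward passes, and it has been unclear whether this overhead can be avoided. We study the largest $\ell_2$ radius at which any black-box defense with $N$ passes keeps most outputs correct. We take the worst case over models whose outputs tolerate Gaussian noise up to prescribed local levels, each with failure probability $p$.

For every choice of these levels, randomly sharing distributions among outputs is optimal up to constant factors in radius and error, even among adaptive defenses. This holds for a fixed small target error, provided that $p$ is small and at most $1/N$ and that each input cell has at least logarithmic dimension. Until it saturates, the gain in radius is then of order $\sqrt N$ for segmentation grids, $\sqrt{1+N/\Delta}$ for node classification on $\Delta$-regular vertex expanders, and $N^{1/4}$ for link prediction.

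The dimension assumption cannot be dropped. Suppose that each output needs low noise only on its own pixel, that $p$ is small, and that there are sufficiently many pixels. Then the optimal non-adaptive gain is of order $N$ with one channel, $\sqrt{N\log N}$ with two, and $\sqrt N$ with three or more. For one or two channels and fixed $p$, adaptivity adds a factor of order exactly $\sqrt{\log N}$.

## 1 Introduction

Segmentation models and graph neural networks produce many labels in one forward pass. An adversary who wants to corrupt these labels has to do so with one perturbed input. If each label relies mainly on its own part of the input, the adversary must divide its budget among the parts.

Localized randomized smoothing (Schuchardt et al., 2023) turns this observation into a certificate. Each output is smoothed with little noise on the input cells that matter to it and with much noise elsewhere. With $K$ cells, this can multiply the collective radius by about $\sqrt K$. It also multiplies the number of forward passes by $K$.

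This cost matters in practice. In their Pascal-VOC experiment with a standard U-Net, most of the advantage over isotropic smoothing disappears once both methods get the same number of passes. The authors mitigate the problem by letting outputs share distributions, and they leave better sample efficiency to future work.

We ask how much any such work can achieve. We allow every procedure that treats the model as a black box. It may use any noise or none, choose its queries adaptively, and combine the answers arbitrarily. We count only the passes used to *predict*, so our lower bounds hold however the certificate is computed.

Our core contributions are:

- **A lower bound for every locality profile.** It is expressed through the *sharing radius*, an $N$-pass version of the collective certificate. It needs cells of logarithmic dimension. Sharing distributions matches it, up to constants in radius and error, when the failure probability $p$ is small and at most $1/N$ (Theorem 4.2).
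- **A threshold at three channels.** For single-pixel locality with many pixels and $p\le10^{-3}$, we determine the optimal non-adaptive radius up to absolute constants. With one channel, a new defense improves the gain from $\sqrt N$ to $N$ (Theorem 5.1).
- **An optimal adaptive defense** for one or two channels in the same setting. For fixed $p$, it beats every non-adaptive defense by a factor of order $\sqrt{\log N}$ (Theorem 5.1).

## 2 Background and Related Work

**Randomized smoothing.** We write inputs as $x=(x_1,\dots,x_K)$, with cells $x_k\in\mathbb R^m$. All norms are Euclidean. For $\lambda\in(0,\infty)^K$, let $\mathcal N_\lambda(x)=\bigotimes_k\mathcal N(x_k,\lambda_k^{-1}I_m)$. If an event $A$ has probability at most $p$ under $\mathcal N_\lambda(x)$, then

$$\Pr_{\mathcal N_\lambda(x')}[A]\le\Phi\Big(\Phi^{-1}(p)+\sqrt{\textstyle\sum_k\lambda_k\|x_k'-x_k\|^2}\Big).\tag{1}$$

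This is the bound of Cohen et al. (2019) in its anisotropic form (Eiras et al., 2022).

**Collective certificates.** Fischer et al. (2021) certify each output separately, while Schuchardt et al. (2021) exploit small receptive fields. The closest work to ours is Schuchardt et al. (2023). They give output $n$ its own precision vector $w^{(n)}$. An allocation $b_k=\|x_k'-x_k\|^2$ cannot change this output if $\langle b,w^{(n)}\rangle<\Phi^{-1}(1-p)^2$, and their certificate minimizes the number of such outputs over $b$. The idea of sharing distributions is theirs (their Appendix E.1).

**Limits and cost of black-box methods.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the radii that smoothing can certify for a single output. Ashtiani et al. (2020) study the queries needed to certify a given classifier. Zargarbashi et al. (2026) reduce certification to one pass by accepting a marginal guarantee, and account for prediction separately. We know of no earlier lower bound on the passes needed to benefit from locality.

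**Techniques we build on.** Comparing a query algorithm with a run on an uninformative oracle is standard (e.g., Feige et al., 2011). Our tests are e-values for symmetry, as studied by Vovk and Wang (2024). The role of dimension three, and of the function $\|z\|^{2-m}$, parallels Stein's phenomenon and its link to recurrence (Brown, 1971; Stein, 1981). Scholten et al. (2023) also select randomly which entities receive noise. Drawing about $e^{\mathrm{KL}}$ candidates to reach a tilted distribution is familiar from importance sampling (Chatterjee and Diaconis, 2018).

## 3 Preliminaries

### 3.1 Collective Threat Model

A base model is a measurable map $g:(\mathbb R^m)^K\to\mathbb Y^D$, where $\mathbb Y$ is finite and contains $0$ and $1$. A *locality profile* $W$ assigns a vector $w^{(n)}\in[0,\infty)^K$ to each output $n\in[D]$. Throughout, $p\in(0,1/2)$.

**Definition 3.1 (Soft locality).** A triple $(g,x,y)$ is *$(W,p)$-local* if

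$$\Pr_{z\sim\mathcal N_\lambda(x)}[g_n(z)\ne y_n]\le p$$

for every $n$ and every $\lambda\in(0,\infty)^K$ with $\lambda\ge w^{(n)}$.

Thus each output tolerates its localized noise, and also less noise. Including the smaller noise levels makes our lower bounds stronger, and our defenses rely on it.

An *$N$-pass defense* is a randomized algorithm that knows $W$ and $p$ and receives an input $x'$. It evaluates $g$ at most $N$ times, sees all $D$ labels each time, and returns $\hat y\in\mathbb Y^D$. It is *non-adaptive* if it fixes all queries in advance.

Its *error at radius $\epsilon$* is the supremum of

$$\frac1D\sum_n\Pr[\hat y_n\ne y_n]$$

over all $(W,p)$-local triples and all $x'$ with $\|x'-x\|\le\epsilon$. Let $\epsilon^*(N,\alpha)$ be the supremum of the radii at which some $N$-pass defense has error at most $\alpha$. Define $\epsilon^*_{\rm na}(N,\alpha)$ in the same way for non-adaptive defenses.

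We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. These factors, and the constants $c,C>0$, are absolute unless stated otherwise.

### 3.2 A Recipe for Lower Bounds

We give the defense the input $x'=0$ and hide a random clean input $x$ with $\|x\|\le\epsilon$. A hard model is built from three ingredients:

- a *gate* $S(z)\subseteq[D]$, listing the outputs for which the query $z$ is not too noisy;
- a set $\mathcal C$ of *cheap* queries;
- a *test* $\mathcal E(x,z)\in[0,\infty]$, which is large when $z$ does not look centered at $x$.

Neither $S$ nor $\mathcal C$ may depend on $x$. For every possible $x$, every $n$ and every $\lambda\ge w^{(n)}$, we require

$$\Pr_{z\sim\mathcal N_\lambda(x)}[n\notin S(z)]\le p/2,\qquad \mathbb E_{z\sim\mathcal N_\lambda(x)}\,\mathcal E(x,z)\le1.\tag{2}$$

By Markov's inequality, a fixed query passes the test with probability

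$$\pi(z):=\Pr_x[\mathcal E(x,z)<2/p]\le\sqrt{2/p}\;\mathbb E_x\,\mathcal E(x,z)^{-1/2}.\tag{3}$$

**Lemma 3.2.** Assume (2).

(a) Suppose that $\pi\le\pi_0$ outside $\mathcal C$, and that the gates of any $N$ cheap queries together miss at least $uD$ outputs. Then every $N$-pass defense has error at least $u/2-N\pi_0$ at radius $\epsilon$.

(b) Every non-adaptive $N$-pass defense has error at least $\frac12\big(1-N\sup_z\pi(z)|S(z)|/D\big)$ at radius $\epsilon$.

*Proof.* Draw $y$ uniformly from $\{0,1\}^D$, independently of $x$, and set

$$g_n(z)=y_n\cdot\mathbf 1[n\in S(z)]\cdot\mathbf 1[z\in\mathcal C\text{ or }\mathcal E(x,z)<2/p].$$

By (2) and Markov's inequality, $(g,x,y)$ is always $(W,p)$-local. It therefore suffices to bound the error averaged over $x$ and $y$.

(a) Run the defense on $g^0_n(z)=y_n\mathbf 1[n\in S(z)]\mathbf 1[z\in\mathcal C]$. This run is independent of $x$. Hence $g$ and $g^0$ agree on all its queries with probability at least $1-N\pi_0$, and in that case the run on $g$ with the same coins is identical. Given the coins and the answers of $g^0$, the labels outside the gates of the cheap queries are still uniform. There are at least $uD$ of them.

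(b) Take $\mathcal C=\emptyset$. Given $x$ and the coins, the answers depend only on the labels in the gates of the queries that pass the test. The expected number of these labels is at most $N\sup_z\pi(z)|S(z)|$, and the remaining labels are uniform. ∎

## 4 The Cost of Localized Smoothing

A set $S$ of outputs can share one Gaussian query if its precision is at least

$$w^S_k=\max_{n\in S}w^{(n)}_k\qquad(w^\emptyset=0).$$

Given a budget allocation $b\in[0,\infty)^K$, we call $S$ *$b$-compatible* if $\langle b,w^S\rangle\le1$.

**Definition 4.1 (Sharing radius).** $R(N,\alpha)$ is the supremum of all $r\ge0$ with the following property: for every $b\ge0$ with $\sum_kb_k\le r^2$, some $N$ $b$-compatible sets cover at least $(1-\alpha)D$ outputs.

For $N=D$ one can use singletons. Hence $\Phi^{-1}(1-p)R(D,\alpha)$ is the radius up to which the certificate of Schuchardt et al. (2023) protects a $1-\alpha$ fraction of the outputs. Our main result shows that $R(N,\alpha)$ governs all black-box defenses (proof in Appendix A).

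**Theorem 4.2.** Let $W$ be any locality profile and let $N\ge1$.

(a) If $0<\alpha<1/4$ and $m\ge64\ln\frac{2NK}{\alpha p}$, then

$$\epsilon^*(N,\alpha)\le8\sqrt{\ln\tfrac{2N}{\alpha p}}\;R(N,4\alpha).$$

(b) If $4p<\alpha<1$, then for every $m$,

$$\epsilon^*_{\rm na}(N,\alpha)\ge\tfrac{\sqrt\alpha}2\big(\Phi^{-1}(\alpha/4)-\Phi^{-1}(p)\big)\,R(N,\alpha/4).$$

The defense in (b) randomly selects $N$ groups of outputs and makes one Gaussian query per group.

To compare the two parts, fix $\alpha<1/16$, let $p\le\min(\alpha,1/N)$, and let $m$ be as in (a). If any defense has error $\alpha$ at radius $\epsilon$, then sharing has error at most $16\alpha$ at radius $c_\alpha\epsilon$, with the same number of passes. For $1/N<p\le\alpha$, the further loss in radius is at most of order $\sqrt{\ln N}$.

### 4.1 A Test That Needs No Noise Level

The hard model must accept Gaussian noise of unknown, cell-dependent variance around $x$. It must also reject, with high probability over $x$, *every* fixed query whose gate is incompatible. We achieve both with

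$$\mathcal E(x,z)=\prod_k\left(\frac{\|z_k-x_k\|}{\|z_k-x_k'\|}\right)^{m-2}.$$

By Newton's shell theorem, its mean is at most one for all noise levels at once. For a fixed query, each cell with little noise contributes evidence against the center $x$. These contributions add up to a truncated multiple of $\langle b,w^{S(z)}\rangle$.

### 4.2 Radius-Cost Tradeoff

In the following profiles, each output has a *core* of cells with weight $\sigma^{-2}$. All other weights are zero unless specified (proof in Appendix B).

**Corollary 4.3.** Fix $\alpha\in(0,1)$. The following hold with constants that depend only on $\alpha$ and, in (ii), on $c_0$.

(i) *Segmentation grids.* Let $D=K$, let the core of output $n$ be cell $n$, and give the other cells weight $\sigma_{\max}^{-2}\le\sigma^{-2}$. Then
$$R(N,\alpha)\asymp\min(\sigma\sqrt N,\ \sigma\sqrt K,\ \sigma_{\max}).$$

(ii) *Node classification.* Let the cores be the closed neighborhoods of a $\Delta$-regular graph on $K$ nodes, $\Delta\ge1$. Suppose that the closed neighborhood of every node set $S$ has size at least $c_0\min(\Delta|S|,K)$. Then
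$$R(N,\alpha)\asymp\sigma\sqrt{1+\min(N,K)/\Delta}.$$

(iii) *Link prediction.* Let there be one output for each pair of cells, with that pair as its core. Then
$$R(N,\alpha)\asymp\sigma\min(N^{1/4},\sqrt K).$$

In each case, if $\alpha<1/4$, $p\le\min(\alpha/8,1/N)$ and $m$ is as in Theorem 4.2(a), then $\epsilon^*(N,\alpha)\asymp\sqrt{\ln(1/p)}\,R(N,\alpha)$.

Increasing the weights can only decrease $R$. The bound $R\lesssim\sigma\sqrt N$ therefore also covers the distance-based grids of Schuchardt et al. (2023).

With $\sigma_{\max}=\infty$, their certificate gives a radius of order $\sigma\sqrt{K\ln(1/p)}$ in both (i) and (iii). For small $p\le1/K$ and $m\ge C\ln\frac1{\alpha p}$, Theorem 4.2(a) shows that every defense needs $\Omega(K)$ passes to reach this radius in (i), and $\Omega(K^2)$ passes in (iii).

## 5 Cells with Few Channels

Theorem 4.2(a) is suited to image patches and to nodes with many attributes. We now treat single pixels with any number $m$ of channels. The *pixel profile* has $D=K$, $w^{(n)}_n=\sigma^{-2}$, and $w^{(n)}_k=0$ for $k\neq n$. Define

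$$\bar\sigma=\sigma\sqrt{1+\frac{\ln(1/p)}m},\qquad
\gamma_m(N)=\begin{cases}N&m=1,\\ \sqrt{N\ln(eN)}&m=2,\\ \sqrt N&m\ge3.\end{cases}$$

**Theorem 5.1.** Consider the pixel profile with $m,N\ge1$, $p\le10^{-3}$ and $K\ge CN^2\ln^2(N/p)$, where $C$ is sufficiently large. Then

$$\epsilon^*_{\rm na}(N,\tfrac14)\asymp\bar\sigma\,\gamma_m(N)\sqrt{\ln(1/p)},\qquad
\epsilon^*(N,\tfrac14)\lesssim\bar\sigma\,\gamma_m(N)\sqrt{\ln(N/p)}.$$

For $m\le2$, the second bound is attained up to a constant factor.

The proof is in Appendix C. The sharing radius of this profile is of order $\sigma\sqrt N$, so the conclusion of Theorem 4.2(a) is false for $m\le2$.

**Why few channels help.** With one channel, add noise of scale $N\sigma$ to every pixel. In each pass, about a $1/N$ fraction of the pixels happen to receive noise of size $\sigma$, and their labels can be trusted. With $m$ channels, the same idea only allows noise of scale $N^{1/m}\sigma$, which is worse than sharing for $m\ge3$. In the borderline case $m=2$, mixing many scales gains a logarithm.

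**Why adaptivity helps.** Our adaptive defense reuses one *background* noise vector in all passes and redraws only a small random set of pixels. A rare background offsets the adversarial perturbation. The defense draws many candidates, tests each on a few outputs, and decodes with the best one.

## 6 Limitations

Our lower bounds are worst-case statements about black-box access and $\ell_2$ perturbations. They do not exclude gains for a particular trained network or for white-box methods. The constants are not optimized, so the bounds say little about very small grids.

Theorem 4.2 changes the error level by a constant factor. Its random grouping comes from a minimax argument, and we do not claim that it can be computed efficiently for every profile. For constant $p$, a factor of order $\sqrt{\ln N}$ remains open in Theorem 4.2, and also in Theorem 5.1 for adaptive defenses with $m\ge3$.

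## 7 Conclusion

For cells of logarithmic dimension and small failure probability, the overhead of localized smoothing is unavoidable for black-box defenses, and sharing distributions is essentially the best way to spend a fixed number of passes. The gain per pass depends on how the outputs' relevant cells overlap. For pixels with one or two channels, other defenses do strictly better, and we determined by how much.

## References

- H. Ashtiani, V. Pathak, R. Urner. Black-box certification and learning under adversarial perturbations. ICML, 2020.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist., 1971.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.
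- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- F. Eiras et al. ANCER: Anisotropic certification via sample-wise volume maximization. TMLR, 2022.
- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- M. Fischer, M. Baader, M. Vechev. Scalable certified segmentation via randomized smoothing. ICML, 2021.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. NeurIPS, 2023.
- J. Schuchardt, A. Bojchevski, J. Klicpera, S. Günnemann. Collective robustness certificates: Exploiting interdependence in graph neural networks. ICLR, 2021.
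- J. Schuchardt, T. Wollschläger, A. Bojchevski, S. Günnemann. Localized randomized smoothing for collective robustness certification. ICLR, 2023. arXiv:2210.16140.
- C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.
- V. Vovk, R. Wang. Nonparametric e-tests of symmetry. New England J. Statist. Data Sci., 2024.
- G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

## A Proof of Theorem 4.2

### A.1 The Test for One Cell

**Lemma A.1.** Let $m\ge3$ and $\kappa=(m-2)^2/(8m)$. For $x,z\in\mathbb R^m$ with $\|x\|=\beta>0$, let $L(x,z)=(\|z-x\|/\|z\|)^{m-2}$, with $L(x,0)=\infty$.

(i) If $z-x$ is a centered isotropic Gaussian, then $\mathbb E_zL\le1$.

(ii) If $x$ is uniform on the sphere of radius $\beta$ and $\|z\|\le G$, where $0<G\le\infty$, then $\mathbb E_xL^{-1/2}\le(1+\beta^2/G^2)^{-\kappa}$.

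*Proof.* (i) By Newton's shell theorem, the mean of $\|z\|^{2-m}$ over the sphere $\|z-x\|=s$ equals $\max(\beta,s)^{2-m}\le s^{2-m}$. Condition on $\|z-x\|$.

(ii) The case $z=0$ is trivial. Otherwise let $\nu=(m-2)/2$ and $\iota>0$, and put

$$U(v)=\|z-v\|^2+\iota,\qquad a=\|z\|^2+\iota.$$

Since $m-\nu-2=\nu$, the Laplacian satisfies

$$\nabla^2U^{-\nu/2}=-\nu mU^{-\nu/2-1}+\nu(\nu+2)\|z-v\|^2U^{-\nu/2-2}\le-\nu^2U^{-\nu/2}U^{-1}.$$

Let $H(s)$ be the mean of $U^{-\nu/2}$ over $\|v\|=s$. The functions $U^{-\nu/2}$ and $U^{-1}$ both decrease in $U$, so they are nonnegatively correlated on this sphere. The mean of $U$ is $a+s^2$. By Jensen's inequality,

$$(s^{m-1}H'(s))'\le-\nu^2s^{m-1}\frac{H(s)}{a+s^2}.$$

In particular $H$ decreases, and so does $H(s)/(a+s^2)$. Integrating from $0$ to $s$ gives

$$H'(s)\le-\frac{\nu^2}m\,\frac{sH(s)}{a+s^2}.$$

Hence $H(\beta)\le a^{-\nu/2}(1+\beta^2/a)^{-\nu^2/(2m)}$, where $\nu^2/(2m)=\kappa$. Let $\iota\downarrow0$, use monotone convergence, and multiply by $\|z\|^\nu$. ∎

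### A.2 Proof of Part (a)

We may assume that $R(N,4\alpha)$ is finite. Let $r>R(N,4\alpha)$. There is a $b$ with $\sum_kb_k\le r^2$ such that any $N$ $b$-compatible sets miss more than $4\alpha D$ outputs. Put

$$\Lambda=64\ln\tfrac{2N}{\alpha p}\le m,\qquad\beta_k^2=\Lambda b_k.$$

Draw the $x_k$ independently and uniformly from the spheres of radius $\beta_k$, so that $\|x\|\le\sqrt\Lambda\,r$. Define

$$S(z)=\Big\{n:\ \|z_k\|\le\beta_k+\sqrt{2m/w_k^{(n)}}\ \text{ for all }k\Big\},\qquad\mathcal E(x,z)=\prod_{k:\beta_k>0}L(x_k,z_k).$$

A zero weight imposes no constraint. Products of the form $0\cdot\infty$ occur only with probability zero and can be defined arbitrarily. Let $\mathcal C$ consist of the queries whose gate is $b$-compatible.

The Chernoff bound gives $\Pr[\chi^2_m>2m]\le(2/e)^{m/2}\le e^{-m/7}\le p/(2K)$. A union bound over cells proves the first condition in (2). The second follows from Lemma A.1(i) and independence.

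Now fix $z\notin\mathcal C$ and let $u_k=\beta_k^2w_k^{S(z)}$, so that $\sum_ku_k>\Lambda$. If $u_k>0$, then an output attaining the maximum $w_k^{S(z)}$ shows that

$$\|z_k\|^2\le G_k^2:=2\beta_k^2+4m/w_k^{S(z)},\qquad\frac{\beta_k^2}{G_k^2}=\frac{u_k}{2u_k+4m}.$$

For the other cells take $G_k=\infty$. The map $u\mapsto u/(2u+4m)$ is increasing and subadditive. As $\Lambda\le m$,

$$\prod_k\Big(1+\frac{\beta_k^2}{G_k^2}\Big)\ge1+\frac\Lambda{2\Lambda+4m}\ge1+\frac\Lambda{6m}\ge e^{\Lambda/(7m)}.$$

Our assumptions imply $m\ge35$, and hence $\kappa\ge m/9$. Lemma A.1(ii) and (3) give

$$\pi(z)\le\sqrt{2/p}\,e^{-\Lambda/63}\le\alpha/N.$$

By Lemma 3.2(a), every $N$-pass defense has error greater than $2\alpha-\alpha=\alpha$ at radius $\sqrt\Lambda\,r$. Let $r\downarrow R(N,4\alpha)$. ∎

### A.3 Proof of Part (b)

Let $0<r<R(N,\alpha/4)$ and $\theta=\Phi^{-1}(\alpha/4)-\Phi^{-1}(p)$. A *plan* $P$ is a tuple of disjoint sets $S_1,\dots,S_N\subseteq[D]$. Define

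$$\mathrm{loss}(P,b)=\frac1D\Big(D-\sum_i|S_i|+\sum_i|S_i|\langle b,w^{S_i}\rangle\Big).$$

Suppose that $\sum_kb_k\le\alpha r^2/4$. Apply Definition 4.1 to $4b/\alpha$ and shrink the resulting sets to make them disjoint. This gives a plan with loss at most $\alpha/2$. There are finitely many plans, and the loss is affine in $b$. By the minimax theorem, a single distribution over plans has expected loss at most $\alpha/2$ for all such $b$.

The defense draws a plan from this distribution. For each $i$ it queries $z^i\sim\mathcal N_{\lambda^i}(x')$, where $\lambda^i_k=w^{S_i}_k+r^{-2}$. It returns $g_n(z^i)$ for $n\in S_i$, and $0$ for uncovered outputs.

Let $\|x'-x\|\le\theta r\sqrt\alpha/2$ and $b_k=\|x_k'-x_k\|^2/\theta^2$, so that $\sum_kb_k\le\alpha r^2/4$. If $\langle b,\lambda^i\rangle\le1$, then Definition 3.1 and (1) bound the error probability of each $n\in S_i$ by $\alpha/4$. In every case it is therefore at most $\alpha/4+\langle b,\lambda^i\rangle$. The total error is at most

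$$\alpha/4+\mathbb E\,\mathrm{loss}(P,b)+r^{-2}\textstyle\sum_kb_k\le\alpha.\qquad∎$$

## B Proof of Corollary 4.3

**Upper bounds on $R$.** Take $b_k=r^2/K$. Suppose that $N$ compatible sets cover $(1-\alpha)D$ outputs. One of them, $S$, has size at least $\max(1,(1-\alpha)D/N)$. If its cores contain $t$ cells in total, compatibility gives $r^2\le\sigma^2K/t$.

In (i), $t=|S|$, and compatibility also gives $r\le\sigma_{\max}$. In (ii), $t\ge c_0\min(\Delta|S|,K)$. In (iii), $t\ge\sqrt{2|S|}$ and $D=\binom K2$. Substituting proves the three upper bounds.

**Lower bounds on $R$.** Consider a random partition of the outputs into at most $N$ groups, and let $S_n$ be the group of output $n$. Suppose that

$$\frac1D\sum_n\mathbb E\,w_k^{S_n}\le\mu\quad\text{for every }k.$$

By Markov's inequality, the expected fraction of outputs in incompatible groups is at most $\mu\sum_kb_k$. Hence $R(N,\alpha)\ge\sqrt{\alpha/\mu}$.

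In (i) and (ii), assign the outputs to groups independently and uniformly. This gives $\mu=\sigma^{-2}(1/K+1/N)+\sigma_{\max}^{-2}$ and $\mu=\sigma^{-2}(\Delta+1)(1/K+1/N)$, respectively. In (ii), a single group also shows that $R\ge\sigma$.

In (iii), color the cells independently and uniformly with $q=\lfloor\sqrt N\rfloor$ colors, and group the pairs by their colors. This gives $\mu=2\sigma^{-2}(1/K+1/q)$.

The statement about $\epsilon^*$ now follows from Theorem 4.2. ∎

## C Proof of Theorem 5.1

### C.1 Impossibility

**Lemma C.1.** Let $\rho\in(0,1]$ and $0<\beta\le G$. Put

$$c_1=\frac\rho{16},\qquad c_2=\frac1{1024\ln(e/\rho)},\qquad c_m=\frac m{144}\quad(m\ge3).$$

There is a function $L(x,z)\ge0$ with property (i) of Lemma A.1 such that, for every $z\in\mathbb R^m$ and for $x$ uniform on the sphere of radius $\beta$,

$$\mathbb E_xL(x,z)^{-1/2}\le\exp\Big(-c_m\frac{\beta^2}{G^2}\big(\mathbf 1[\|z\|\le G]-\rho\big)\Big).$$

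*Proof.* For $m\ge3$, use Lemma A.1 together with $\kappa\ge m/72$ and $\ln(1+v)\ge v/2$ on $[0,1]$.

For $m\le2$, rescale so that $G=1$. Let $F:\mathbb R^m\to\mathbb R^m$ be odd and Lipschitz with $\|F\|\le1/2$. Set

$$L=1+\xi,\qquad\xi=-\langle x,F(z-x)\rangle.$$

Since $F$ is odd, $L$ has mean one under centered Gaussian noise. By the divergence theorem, $\mathbb E_x\xi$ equals $\beta^2/m$ times the average of $\operatorname{div}F$ over the ball $B(z,\beta)$. Moreover, $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le1/2$. Therefore

$$\mathbb E_xL^{-1/2}\le(\mathbb E_xL^{-1})^{1/2}\le e^{-\beta^2V(z)/2},$$

where

$$V(z)=\frac1m\operatorname*{ess\,inf}_{B(z,1)}\operatorname{div}F-2\sup_{B(z,1)}\|F\|^2.$$

It remains to choose $F$ with $V\ge2c_m(\mathbf 1[\|z\|\le1]-\rho)$.

*One channel.* Let $a=\rho/8$ and $F(\zeta)=a\max(-2,\min(\zeta,2))$. Then $V\ge a\mathbf 1[|z|\le1]-8a^2$, as required.

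*Two channels.* Let $h=\ln(e/\rho)$ and $a=1/(64h)$. Writing $s=\|\zeta\|$, define

$$F(\zeta)=\begin{cases}a\zeta/4&s\le2,\\ a\big(1+\min(1,\ln(s/2)/h)\big)\zeta/s^2&s\ge2.\end{cases}$$

The divergence is $a/2$ for $s<2$, is $a/(hs^2)$ for $2<s<2e^h$, and vanishes beyond. Also $\|F\|\le2a/\max(s,2)$. With $r=\|z\|$, this gives $\|F\|\le4a/(r+1)$ on $B(z,1)$. There are three cases.

- If $r\le1$, then $\|F\|\le a/2$ on the ball, so $V\ge a/4-a^2/2\ge a/8$.
- If $1<r\le2e^h-1$, then $V\ge\big(a/(2h)-32a^2\big)/(r+1)^2=0$.
- If $r>2e^h-1$, then $V\ge-8a^2e^{-2h}\ge-a\rho/8$.

Since $a/8=2c_2$, the lemma follows. ∎

We now apply Lemma 3.2, with a parameter $\Lambda\lesssim\ln(N/p)$ chosen below. Set

$$\rho=\frac1{8N},\qquad G=2\sigma\sqrt{2m+3\ln(2/p)},\qquad\epsilon^2=\frac{\Lambda G^2}{\rho c_m}\asymp\Lambda\bar\sigma^2\gamma_m(N)^2.$$

Draw the $x_k$ independently and uniformly from the sphere of radius $\beta=\epsilon/\sqrt K$. The assumption on $K$ ensures $\beta\le G/2$. Let

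$$S(z)=\{n:\|z_n\|\le G\},\qquad\mathcal E(x,z)=\prod_kL(x_k,z_k).$$

Condition (2) follows from Lemma C.1 and the bound $\Pr[\chi_m^2>2m+3t]\le e^{-t}$ (Laurent and Massart, 2000). Write $|S(z)|=v\rho K$. Lemma C.1 and (3) give

$$\pi(z)\le\sqrt{2/p}\;e^{-\Lambda(v-1)}.$$

*Adaptive defenses.* Take $\Lambda=\ln(16N/p)$ and let $\mathcal C$ consist of the queries with $v\le2$. Lemma 3.2(a) applies with $u=3/4$ and $N\pi_0\le1/16$. The error is at least $5/16$.

*Non-adaptive defenses.* Take $\Lambda=1+\ln(2/p)$. Then $v\pi(z)\le2$ for all $z$: this is clear for $v\le2$, and follows from $ve^{1-v}\le1$ for $v>2$. By Lemma 3.2(b), the error is at least $3/8$.

Both errors exceed $1/4$, which proves the two upper bounds on the radius.

### C.2 Noise Distributions

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, and write $f_v=f(\cdot-v)$. A *scale mixture* is a mixture of centered isotropic Gaussians.

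**Lemma C.2.** For every $\rho>0$ below an absolute constant, there is a scale mixture $f$ on $\mathbb R^m$ such that:

(i) $\mathrm{KL}(f_v\|f)\le C\|v\|^2/\gamma_m(1/\rho)^2$ for all $v$;

(ii) $f\ge2\rho\varphi$, and if $m\le2$, then $f_v\ge2\rho\varphi$ whenever $\|v\|\le B:=\rho^{-3/(4m)}$.

*Proof.* For $m\ge3$, take $f=2\rho\varphi+(1-2\rho)\mathcal N(0,\rho^{-1}I)$. Joint convexity gives $\mathrm{KL}(f_v\|f)\le2\rho\|v\|^2$.

For $m=1$, take $f=\mathcal N(0,s^2)$ with $s=1/(4\rho)$. The divergence is $8\rho^2v^2$. For small $\rho$ and $|v|\le B$, we have $f_v/\varphi\ge s^{-1}e^{-v^2/s^2}\ge2\rho$.

For $m=2$, let $M=c'\rho^{-1}\ln^2(1/\rho)$, with a constant $c'$ chosen below. Define

$$u(z)=\frac M{1+\|z\|^2},\qquad\psi=\ln(1+u),\qquad f=\psi^2/Z.$$

The normalizing constant is $Z=\pi M\int_{1/M}^\infty\ln^2(1+1/s)\,ds\asymp M$. Frullani's integral gives

$$\psi(z)=\int_0^\infty e^{-t\|z\|^2}\big(e^{-t}-e^{-(1+M)t}\big)\frac{dt}t.$$

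Squaring this identity shows that $f$ is a scale mixture.

For (ii), use $1+\|z-v\|^2\le2(1+\|z\|^2)(1+\|v\|^2)$ and the concavity of the logarithm. For $\|v\|\le B$ and $\rho$ small in terms of $c'$,

$$\psi(z-v)\ge\frac{\ln\big(1+M/(2+2\|v\|^2)\big)}{1+\|z\|^2}\ge\frac{\ln(1/\rho)}{4(1+\|z\|^2)}.$$

Thus $f_v\ge c(\rho/c')\varphi$ with $c$ independent of $c'$. Take $c'=c/2$.

For (i), the evenness of $f$ gives $\mathrm{KL}(f_v\|f)=\mathrm{KL}(f\|f_v)$. Writing both differences below as integrals of gradients along $v$, we obtain

$$2\,\mathrm{KL}(f_v\|f)=\int(f_v-f)(\ln f_v-\ln f)\le\|v\|^2\sup_a\int\|\nabla f(z)\|\,\|\nabla\ln f(z+a)\|\,dz.$$

Direct differentiation gives

$$\|\nabla\psi\|\le J:=\frac{2u^{3/2}}{\sqrt M(1+u)},$$

so that $\|\nabla f\|\le2J\psi/Z$ and $\|\nabla\ln f\|\le2J/\psi$. Both majorants increase in $u$. This is clear for the first. For the second, $\ln(1+u)\ge2u/(2+u)$ gives

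$$\frac{d\ln(J/\psi)}{d\ln u}=\frac32-\frac u{1+u}-\frac u{(1+u)\ln(1+u)}\ge\frac32-\frac{3u+2}{2u+2}>0.$$

Both majorants are therefore radially decreasing. By the Hardy–Littlewood rearrangement inequality, the integral of their product is largest at $a=0$. Consequently,

$$2\,\mathrm{KL}(f_v\|f)\le\frac{4\|v\|^2}Z\int J^2=\frac{16\pi\|v\|^2}Z\int_0^\infty\frac{M^2\,dt}{(1+t)(1+t+M)^2}\le\frac{16\pi\ln(1+M)}Z\|v\|^2.$$

Finally, $\ln(1+M)/Z\asymp\rho/\ln(1/\rho)$. ∎

### C.3 The Non-Adaptive Defense

Let $\ell=\ln(1/p)$, $\vartheta=1/100$ and $\delta=x-x'$. Rescale so that $\sigma^2(1+\vartheta\ell/m)=1$, which gives $\bar\sigma\asymp1$. Call pixel $n$ *ordinary* if $\|\delta_n\|^2\le\vartheta\sigma^2$. All radii below satisfy $\epsilon^2\lesssim N^2\ln(N/p)$. Since $\sigma^{-2}\le1+\ell$, the assumption on $K$ ensures that all but $\vartheta K$ pixels are ordinary.

We use the Donsker–Varadhan inequality

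$$\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^h.$$

If $Q(A)\le p$, then taking $h=\frac\ell2\mathbf 1_A$ and using $p\le10^{-3}$ gives

$$P(A)\le\frac2\ell\big(\mathrm{KL}(P\|Q)+\sqrt p\big)\le\frac2\ell\,\mathrm{KL}(P\|Q)+\vartheta.$$

Let $f$ be any scale mixture and let $n$ be ordinary. Suppose that a query has independent pixels, with $z_n\sim\mathcal N(x_n',I)$ and $z_k\sim P_k$ for $k\ne n$. We compare it with the product law that has $z_n\sim\mathcal N(x_n,\sigma^2I)$ and $z_k\sim f_{x_k}$. Under the latter, Definition 3.1 bounds the error probability of output $n$ by $p$. Pixel $n$ contributes at most

$$\frac m2(\sigma^{-2}-1)+\frac{\|\delta_n\|^2}{2\sigma^2}\le\vartheta\ell$$

to the divergence. Hence

$$\Pr[g_n(z)\ne y_n]\le3\vartheta+\frac2\ell\sum_{k\ne n}\mathrm{KL}(P_k\|f_{x_k}).\tag{4}$$

If $N$ is below any fixed constant, make one query from $\mathcal N(x',I)$. By (4) with $f=\varphi$, the error is at most $1/4$ at radius $c\sqrt\ell$. This proves both attainability claims in that range, so we may assume that $N$ is large.

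Let $\rho=10/N$, take $f$ from Lemma C.2, and define the density

$$q=\frac{f-\rho\varphi}{1-\rho}.$$

A *pass with background* $\omega\in(\mathbb R^m)^K$ marks each pixel independently with probability $\rho$. It adds fresh noise from $\varphi$ to the marked pixels of $x'$, and adds $\omega_k$ to every other pixel $k$. To *decode with $\omega$*, make $\lfloor N/2\rfloor$ such passes and read each label from the first pass that marks its pixel. A pixel is never marked with probability at most $e^{-\rho\lfloor N/2\rfloor}\le\vartheta$.

The non-adaptive defense draws $\omega\sim Q:=q^{\otimes K}$ and decodes with it. In the first pass that marks $n$, the other pixels are independent with laws $f_{x_k'}$. By (4) and Lemma C.2(i), the error is at most

$$5\vartheta+\frac{C\epsilon^2}{\ell\,\gamma_m(N)^2}.$$

This is at most $1/4$ for $\epsilon=c\,\gamma_m(N)\sqrt\ell$.

### C.4 The Adaptive Defense

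Let $m\le2$ and $\epsilon=c\,\gamma_m(N)\sqrt{\ln N}$. It suffices to attain this radius, because we can then use the better of the two defenses.

Let $e(\omega)$ be the probability that $g_n(z)\ne y_n$, where $n$ is uniform and $z$ is a pass with background $\omega$, conditioned on marking $n$. Decoding with $\omega$ has error at most $e(\omega)+\vartheta$.

**Good backgrounds are not too rare.** Call pixel $k$ *large* if $\|\delta_k\|>B$. The number $t$ of large pixels satisfies $\rho t\le\rho\epsilon^2/B^2\le\vartheta$ for large $N$. For the analysis only, define $\tilde Q=\bigotimes_k\tilde q_k$ by

$$\tilde q_k=\begin{cases}f_{\delta_k}&k\text{ large},\\(f_{\delta_k}-\rho\varphi)/(1-\rho)&\text{otherwise.}\end{cases}$$

These are densities by Lemma C.2(ii). With $\omega\sim\tilde Q$, the pixels of a pass are independent. Pixel $k\ne n$ has law exactly $f_{x_k}$ if it is not large, and is within total variation $\rho$ of this law otherwise. By (4),

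$$\mathbb E_{\tilde Q}\,e(\omega)\le4\vartheta+\rho t\le5\vartheta.$$

The event $A=\{e(\omega)\le10\vartheta\}$ therefore has $\tilde Q(A)\ge1/2$.

Next we bound $\mathrm{KL}(\tilde Q\|Q)$. Let

$$d(a,b)=a\ln\frac ab-a+b=\int_b^a\frac{a-s}s\,ds.$$

The integral form shows that $d(a-\tau,b-\tau)\le2d(a,b)$ whenever $0\le\tau\le\min(a,b)/2$. Apply this pointwise with $\tau=\rho\varphi$. For pixels that are not large, we get

$$\mathrm{KL}(\tilde q_k\|q)\le\frac2{1-\rho}\mathrm{KL}(f_{\delta_k}\|f)\le4\,\mathrm{KL}(f_{\delta_k}\|f).$$

For large pixels, let $h=2\rho\varphi/f\in[0,1]$. Then $\ln(f/q)\le h$ and $\ln\mathbb E_fe^h\le2\,\mathbb E_fh=4\rho$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}(\tilde q_k\|q)\le\mathrm{KL}(f_{\delta_k}\|f)+\mathbb E_{f_{\delta_k}}h\le2\,\mathrm{KL}(f_{\delta_k}\|f)+4\rho.$$

Summing over pixels and choosing $c$ small,

$$\mathrm{KL}(\tilde Q\|Q)\le\frac{C\epsilon^2}{\gamma_m(N)^2}+4\vartheta\le\tfrac18\ln N.$$

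Data processing gives $\mathrm{KL}(\tilde Q\|Q)\ge\tilde Q(A)\ln(1/Q(A))-\ln2$. Hence $Q(A)\ge N^{-1/4}/4$.

**A good background can be found.** The defense draws $\lceil\sqrt N\rceil$ independent backgrounds from $Q$. With probability $1-o(1)$, one of them lies in $A$. Here and below, $o(1)$ depends only on $N$.

For each candidate $\omega$, the defense repeats the following trial $\lceil N^{1/4}\rceil$ times:

1. Choose a uniform pixel $n$.
2. Make a pass with background $\omega$, conditioned on marking $n$.
3. Make a reference pass that adds noise from $\varphi$ to pixel $n$ of $x'$ and noise from $\mathcal N(0,\epsilon^2I/\vartheta)$ to every other pixel.
4. Record whether the two labels for $n$ differ.

By (4), applied with $f=\mathcal N(0,\epsilon^2I/\vartheta)$, the reference label is wrong with probability at most $5\vartheta$. The disagreement probability is therefore within $5\vartheta$ of $e(\omega)$. By Hoeffding's inequality and a union bound, all empirical disagreement rates are within $\vartheta$ of their means with probability $1-o(1)$. The candidate with the smallest rate then satisfies

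$$e(\omega)\le10\vartheta+2\cdot6\vartheta=22\vartheta.$$

The trials use $2\lceil\sqrt N\rceil\lceil N^{1/4}\rceil\le N/2$ passes. Decoding with the selected candidate uses at most $N/2$ more and has error at most $23\vartheta+o(1)\le1/4$. This completes the proof of Theorem 5.1. ∎
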